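# Prescribed and Undecidable Freezing Phases in Wealth-Mediated Rock-Paper-Scissors on Finite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Olson, Belmonte and Griffin, players on a graph bank their rock-paper-scissors winnings and draw new strategies from a Boltzmann distribution weighted by nearby wealth. On a cycle, a boundary between long communities can become stationary when the ratio $\rho$ of the winning payoff to the tie payoff is below 2. We determine which conditions on $\rho$ can replace this inequality on other finite graphs. Fix a rational temperature and a bounded range $1<\rho<R$. For any union $O$ of a computable list of rational open intervals, we construct one finite connected graph with the following property. Started from uniformly random strategies and empty banks, the process freezes with probability at least 0.99 if $\rho\in O$, and at most 0.01 otherwise. No other set can be separated in this way. In particular, there is a single graph on which no algorithm can tell from the payoff matrix whether freezing is likely. The graphs are large and specially designed.

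## I. Introduction

When the members of a population keep what they win, old successes weigh on present choices, and behavior may harden over time. Olson, Belmonte and Griffin [1] modeled this with a repeated rock-paper-scissors (RPS) game in which strategies are copied according to accumulated wealth. They defined the model on any graph and analyzed it on a cycle. There the losing player at a community boundary tends to hold its position if $\epsilon<2\delta$ and gives way if $\epsilon>2\delta$, where $\epsilon$ is the winning bonus and $\delta$ is the tie bonus. One might hope that every graph has a criterion of this kind, perhaps with several thresholds. We show that this is false.

Spatial games in the style of Nowak and May [2] are known to be hard to predict. Grim [3] proved undecidability on an infinite array. On finite graphs these games have finitely many states, and their basic prediction problems are PSPACE-complete [4]. Replicator dynamics can simulate Turing machines [5]. The closest work in game dynamics that we know is by Hirota [6], who stores counters in cumulative quantities and obtains noncomputable basin probabilities. In [5, 6] the evolution is deterministic and the program is written into the payoff matrix. Uncomputable phase diagrams and critical points have been constructed for quantum spin systems in the infinite-volume limit [7, 8], and we borrow from that work the idea of a machine that reads a parameter of its own dynamics.

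Here the population is finite, the game is three-strategy RPS, every update is noisy, and the initial strategies are random. Only the unweighted graph is ours to choose. We prove that, over any bounded range of the win-to-tie ratio, the sets that occur as sharp freezing phases are exactly the effectively open sets. The main step is to make the banks perform arithmetic that stays accurate for all time and for a whole interval of payoff matrices at once. We use three standard devices: counter machines [9], the encoding of a counter value $\nu$ by $2^{-\nu}$ as in hybrid systems [10], and sigma-delta modulation with an imprecise comparator [11].

Section II gives the model and the theorem, and Section III the proof. Section IV describes some of the resulting phase diagrams. Section V concludes.

## II. Model

Let $G$ be a finite simple graph. Write $\mathcal N(x)$ for the neighbors of player $x$, and $\mathcal N[x]=\mathcal N(x)\cup\{x\}$. Strategies are elements of $\mathbb Z_3$. For $\delta,\epsilon\ge0$, the payoff to $c$ against $c'$ is

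$$
\pi(c,c')=\begin{cases}1+\delta & c=c',\\ 2+\epsilon & c=c'+1,\\ 0 & c=c'-1,\end{cases}
\qquad\text{and we put}\qquad \rho=\frac{2+\epsilon}{1+\delta}.
$$

The RPS condition $\delta<1+\epsilon$ is $\rho>1$. The stationary class $\epsilon<2\delta$ of [1] is $\rho<2$.

The initial strategies $\sigma(x,0)$ are independent and uniform, and the banks start at $B(x,0)=0$. Round $t\ge1$ has two parts.

1. Each player collects its payoffs:
$$B(x,t)=B(x,t-1)+\sum_{u\in\mathcal N(x)}\pi\big(\sigma(x,t-1),\sigma(u,t-1)\big).$$
2. All players independently draw new strategies at temperature $T$:
$$\Pr[\sigma(x,t)=c]\propto e^{N_c(x,t)/T},\qquad N_c(x,t)=\sum_{u\in\mathcal N[x]:\ \sigma(u,t-1)=c}B(u,t).$$

This is the rule of [1], with $N_c$ evaluated on the strategies just played. The *freezing time* $\tau$ is the least time after which no player changes strategy. Put $p_G=\Pr[\tau<\infty]$.

Fix an integer $R\ge2$. We call $O\subseteq(1,R)$ the *freezing phase of $G$ with error $\eta$*, at temperature $T$, if for all real $\delta,\epsilon\ge0$ with $1<\rho<R$,

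$$p_G\ge1-\eta\ \text{ when }\rho\in O,\qquad p_G\le\eta\ \text{ when }\rho\notin O.$$

A set is *effectively open* if some program lists open intervals with rational endpoints whose union is that set. The list may be empty, finite or infinite.

**Theorem.** *Let $T_0>0$ and $0<\eta<1/2$ be rational, and let $O\subseteq(1,R)$.*

*(a) If $O$ is effectively open, then some finite connected graph has $O$ as its freezing phase with error $\eta$ at every temperature $0<T\le T_0$. The graph can be computed from $R$, $T_0$, $\eta$ and a program listing $O$.*

*(b) If $O$ is the freezing phase of a finite graph with error $\eta$ at temperature $T_0$, then $O$ is effectively open.*

## III. Theoretical Analysis

We first compute the probability of freezing, which gives part (b). For part (a) we introduce an idealized system of switches, program it to measure $\rho$, and then build it out of players.

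### A. Probability of Freezing

Condition on the history up to time $t$, and let $g(u)$ be the payoff per round of player $u$ in the current configuration. Fix a player $x$ and a strategy $c\ne\sigma(x,t)$. Let $\chi(u)$ be $1$ if $u$ plays as $x$ does, $-1$ if $u$ plays $c$, and $0$ otherwise. Put

$$D_{x,c}=\sum_{u\in\mathcal N[x]}\chi(u)B(u,t),\qquad \gamma_{x,c}=\sum_{u\in\mathcal N[x]}\chi(u)g(u).$$

The probability that nobody changes again is

$$\prod_{k\ge1}\prod_x\Big(1+\sum_{c\ne\sigma(x,t)}e^{-(D_{x,c}+k\gamma_{x,c})/T}\Big)^{-1}.\tag{1}$$

This is positive exactly when every $\gamma_{x,c}$ is positive. For the loser at a boundary between long communities on a cycle, the margin against the winner's strategy is $\gamma=2\delta-\epsilon$, as in [1]. So a simple test identifies the configurations that can freeze on any graph. The difficulty is whether the process is likely to reach one.

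*Proof of (b).* Take $\delta=1$ and $\epsilon=2\rho-2$, so that $O=\{\rho\in(1,R):p_G>1/2\}$. The probability $\Pr[\tau\le t]$ is a finite sum, over histories up to time $t$, of the probability of the history times (1). Each $D_{x,c}$ and $\gamma_{x,c}$ is affine in $\rho$ with integer coefficients.

Enumerate all triples consisting of a closed rational interval in $(1,R)$, a time $t$, and a set of histories up to time $t$ whose $\gamma$'s are all positive on the interval. The products (1) then converge at an explicit geometric rate. Hence the sum over these histories is continuous on the interval, and its minimum can be computed to any accuracy. Run all these computations in parallel, and list the interior of an interval when its minimum is verified to exceed $1/2$.

Every listed point lies in $O$. If $\rho\in O$, then $\Pr[\tau\le t]>1/2$ for some $t$. Taking the histories that contribute at $\rho$, continuity shows that some interval around $\rho$ is listed. ∎

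### B. Relay Systems

From now on we divide the payoffs by $1+\delta$. A tie pays $1$, a win pays $\rho\in(1,R)$, and the temperature becomes $T/(1+\delta)\le T_0$.

A *relay system* consists of a finite set $I$ of relays, positive rationals $\xi_i$, and velocities

$$v_i(b)=v_i'(b)+\rho\,v_i''(b),\qquad i\in I,\quad b\in\{0,1\}^I,$$

where $v_i'$ and $v_i''$ are rational and do not depend on $\rho$. For a large integer $m$, put

$$n=(1+\rho)m^{21},\qquad \kappa(t)=(n+t)^{2/3}.$$

A sequence of bit vectors $b(t)$ with $b(0)=0$ determines the *values*

$$X_i(t)=\xi_in+\sum_{u=0}^{t-1}v_i(b(u)).$$

We call the sequence a *run* if it obeys two rules.

- **(R0)** Suppose $b_i(t-1)=0$. Then $b_i(t)=0$ if $X_i(t)>\kappa(t)$, and $b_i(t)=1$ if $X_i(t)<-\kappa(t)$.
- **(R1)** Suppose $b_i(t-1)=1$. Then $b_i(t)=1$ if $X_i(t)\le t/m$, and $b_i(t)=0$ if $X_i(t)\ge9Rt/m$.

Between the thresholds either outcome is allowed. Thus a bit switches on when its value falls to nearly zero, and switches off at a higher, imprecise level.

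All $O(\cdot)$ and $o(\cdot)$ estimates refer to $m\to\infty$ and are uniform in time and in $\rho$. Their constants can be computed from the fixed data of the construction.

Velocities are bounded, so there is a constant $\lambda>0$ such that $X_i(t)\ge\xi_in/2$ for $t\le\lambda n$. No bit changes in that period. For $t\ge\lambda n$ we have $\kappa(t)=o(t/m)$. At such times a relay with $|X_i|\ge9Rt/m$ has bit 1 exactly when $X_i<0$.

Call a relay *safe* at time $t$ if it has bit 0 and $X_i>\kappa(t)$, or bit 1 and $X_i\le t/m$.

**Lemma 1.** *For large $m$, every run has the following properties.*

*(i) Successive changes of one bit, at times $u<u'$, are at least a constant times $u/m$ apart. Hence there are $O(m\log t)$ changes up to time $t$.*

*(ii) While a relay has velocity $1-2b_i$, starting at a time $u\ge\lambda n$, it changes at most once and becomes safe within $O(u/m)$ rounds. Once safe, it stays safe and keeps its bit.*

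*Proof.* A change to 1 at time $t$ requires $X_i\le\kappa(t)$, and a change to 0 requires $X_i>t/m$. So if $u'\le2u$, the value moves by at least $u/m-\kappa(2u)\ge u/(2m)$ between the two changes. This gives (i), using the rules only up to the time in question.

For (ii), the velocity moves a safe relay away from its threshold, and $\kappa$ grows by less than 1 per round. By the two requirements above, any change leaves the relay safe. If there is no change, the relay starts with bit 0 and $X_i\ge-\kappa(u)$, or with bit 1 and $X_i<9Ru/m$. It then reaches safety at unit speed. ∎

### C. A Machine That Measures the Payoff Ratio

A *counter machine* has finitely many program lines, including an initial line and a halting line, and counters $\nu_1,\dots,\nu_r$ that start at zero. At step $k=0,1,\dots$ it sees its line, which counters are zero, and one input bit $d_k$. It then changes each counter by some $\Delta_j\in\{-1,0,1\}$, never below zero, and chooses its next line. Such machines can carry out any algorithm [9].

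Put $\mu=\rho/R$. Call an input *balanced* if, for every $j$, the number of ones among any $j$ consecutive bits is within 10 of $\mu j$.

**Lemma 2.** *From a counter machine and $R$ one can compute a relay system such that, for large $m$, every run simulates the machine on some balanced input. The bits are eventually constant if and only if that computation halts.*

*Proof.* The relays form three *frames*, indexed by $f\in\mathbb Z_3$. Each frame contains:

- *data relays* numbered $0,\dots,r+1$;
- a *zero flag* for each counter, with bit 0 meaning that the counter is zero;
- a *line flag* for each line except the initial one;
- one *probe*.

A frame displays line $q$ if only the flag of $q$ has bit 1 among its line flags. It displays the initial line if none has bit 1. A frame is *empty* if all its data bits are 1. Frame $f$ is *active* if $f-1$ is empty and $f$ is not. At most one frame is active.

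One machine step will drain the active frame into the next. Given a line, a zero pattern and an input bit $d$, let $\Delta_j$ and $q'$ be the machine's counter changes and next line. Assign to each relay of a frame a linear form in $Y=(Y_0,\dots,Y_{r+1})$:

| Relay | Linear form |
|---|---|
| data $0$ | $Y_0'=64Y_0$ |
| data $j$, $1\le j\le r$ | $Y_j'=Y_0'+64\cdot2^{-\Delta_j}(Y_j-Y_0)$ |
| data $r+1$ | $Y_{r+1}'=64Y_{r+1}+4(\mu-d)Y_0$ |
| zero flag $j$ | $4Y_j'-7Y_0'$ |
| line flag $q$ | $-Y_0'$ if $q=q'$, otherwise $Y_0'$ |
| probe | $\frac32Y_0'-Y_{r+1}'$ |

The velocities are as follows, and any velocity not mentioned is zero.

*Case 1: No frame is active.* Each data relay of frame 2 with bit 0 has velocity $-1$.

*Case 2: Frame $f$ is active and displays a non-halting line.* Take the line and zero pattern from the flags of $f$, and take $d$ to be the probe bit of $f-1$. Let $u_j=1$ if data relay $j$ of frame $f$ has bit 0, and $u_j=0$ otherwise. That relay has velocity $-u_j$. The velocity of each relay of frame $f+1$ is its linear form evaluated at $(u_j)$. The probes of $f$ and $f-1$ have velocity $1-2b_i$.

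*Case 3: The active frame displays the halting line.* Every relay has velocity $1-2b_i$.

These velocities are affine in $\rho$ with rational coefficients. The data relays of frame 0 have $\xi=(1,2,\dots,2,\frac32)$, and all other relays have $\xi_i=1/100$.

Let $S_k=64^kn$. We show that the machine's configuration before step $k$ is represented at a time $t_k\in[S_k/200,S_k/20]$, in the following sense, where $f=k\bmod3$.

1. The data relays of frame $f$ have bit 0. Their values satisfy $Y_0\approx S_k$ and $Y_j-Y_0\approx2^{-\nu_j}S_k$ for $1\le j\le r$, with relative errors at most $10^{-3}\sum_{l<k}2^{-l}$. The number $y_k=Y_{r+1}/Y_0-1$ lies in $[0.24,0.76]$.
2. All other data relays have bit 1 and absolute value at most $\kappa(t_k)+1$. The exception is frame 1 at $k=0$, which is still in its initial state.
3. The flags of frame $f$ display the correct line and zero pattern. They have absolute value at least $S_k/100$, and have bit 1 exactly when negative.
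4. Every flag and probe has absolute value at most $4S_k$. The probe of frame $f-1$ is safe.

Initially Case 1 applies. Frame 2 becomes empty at a time $t_0=(1+o(1))n/100$, and these statements hold for $k=0$.

Assume they hold for $k$, and that the line is not the halting line. While frame $f$ is active and $t\le3S_k$, the rules keep the flags of $f$ and the data bits of $f-1$ fixed. Lemma 1(ii) keeps the probe bit of $f-1$ fixed, and we call it $d_k$. So one set of linear forms is used throughout the step.

Data relay $j$ of frame $f$ falls at unit speed for $Y_j+O(S_k^{2/3})$ rounds. Its bit then changes to 1 and stays there, with its value within $\kappa+1$ of zero. Let $t_{k+1}$ be the time of the last of these changes. The step lasts between $0.9S_k$ and $2.1S_k$ rounds, which gives the bounds on $t_{k+1}$ and statement 2. Each relay of frame $f+1$ has gained its linear form in $Y$, up to $O(S_k^{2/3})$.

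*Data.* For $k\ge1$, the previous data values of frame $f+1$ were also $O(S_k^{2/3})$. No counter exceeds $k+1$, so the relative errors in statement 1 grow by

$$O(2^kS_k^{-1/3})=O(2^{-k}n^{-1/3})\le10^{-3}2^{-k}.$$

For $k=0$ the previous values $n/100$ add a relative error of at most $1/6400$, which also fits this bound. In the same way,

$$y_{k+1}=y_k+\frac{\mu-d_k}{16}+\zeta_k,\qquad|\zeta_k|\le10^{-3}2^{-k}.\tag{2}$$

The new data values far exceed $9Rt_{k+1}/m$. Their bits are therefore 0, and frame $f+1$ is active.

*Flags.* The ideal gain of a zero flag is $(4\cdot2^{-\nu_j}-3)S_{k+1}$, where $\nu_j$ is the new counter value. This equals $S_{k+1}$ if $\nu_j=0$, and otherwise lies in $[-3S_{k+1},-S_{k+1}]$. The ideal gain of a line flag is $\pm S_{k+1}$. The errors are below $0.02S_{k+1}$, and the old values were at most $S_{k+1}/16$ in absolute value. So each new flag has the correct sign and absolute value in $[S_{k+1}/2,4S_{k+1}]$. This gives statement 3.

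*Probes.* The probe of frame $f$ has become safe by Lemma 1(ii). It and the probe of $f-1$ have moved by at most $2.1S_k$. The probe of $f+1$ holds $\frac12-y_{k+1}$ times the new $Y_0$, up to an error of $S_{k+1}/15$. This gives statement 4.

If $|y_{k+1}-\frac12|\ge\frac18$, this last probe has the sign of $\frac12-y_{k+1}$ and absolute value at least $S_{k+1}/20$. It is then safe, and keeps its bit until it has been read in step $k+2$. Since $y_0=\frac12$, every input bit read so far satisfies

$$d_{l+1}=1\ \text{ if }y_l\ge\tfrac58,\qquad d_{l+1}=0\ \text{ if }y_l\le\tfrac38.$$

Let $l\le k+1$ be the last index with $y_l<\frac58$. From step $l$ to step $k$, the term $\mu-d$ in (2) can be positive only at steps $l$ and $l+1$. Hence $y_{k+1}\le\frac58+\frac18+0.002<0.76$. The lower bound is symmetric, and the induction is complete.

Summing (2) over consecutive steps gives $|\sum(\mu-d_l)|\le16(0.52+0.002)<10$, so the input is balanced. If the machine never halts, bits change in every step. If it reaches the halting line at $t_k$, then the flags of $f$ and the data relays of $f$ and $f-1$ are safe. Case 3 then applies forever, and by Lemma 1(ii) each remaining bit changes at most once. ∎

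### D. Construction of the Graph

Fix a relay system. Let $m$ be a large even multiple of the denominators of all $\xi_i$, $v_i'$ and $v_i''$. Put

$$\Lambda=m^{16},\qquad W_0=m^{15},\qquad W_\ell=m^{9-\ell}\quad(1\le\ell\le5).$$

We describe a connected graph called a *cell*. Each relay will be a player, and $\Lambda X_i$ will be approximately a difference of bank totals in its neighborhood. Edges carry influence both ways, so we direct the signals by making each layer of players much poorer than the layer before it.

**Hubs and ballast.** There are three hubs $z_0,z_1,z_2$, each with $Z=m^{39}$ leaves. A player is *pinned to $c$* if it is adjacent to $z_c$ and to no other hub. A unit of *$c$-ballast* on a player $y$ is a new player adjacent only to $y$ and $z_c$. A unit of *mixed ballast* is one unit of each of the three kinds. When the three kinds play different strategies, a unit of mixed ballast pays $y$ exactly $1+\rho$ per round, whatever $y$ plays.

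**Gates.** For distinct $c,c'$, a gate $\Gamma_{c,c'}$ is a player adjacent to its inputs. It is meant to play $c$ if all its inputs have just played $c$, and $c'$ otherwise.

Suppose a truth value is coded by an ordered pair of distinct strategies, one for true and one for false. A one-input gate can keep this code, or replace either entry by the unused strategy. These replacements join the six codes in a hexagon:

$$(0,1),\ (0,2),\ (1,2),\ (1,0),\ (2,0),\ (2,1).$$

So a chain of three one-input gates converts any code into any other. In particular, the third strategy makes negation possible.

**Free players.** These lie in layers $0,\dots,5$. Each player in layer $\ell$ has $W_\ell$ units of mixed ballast.

- Layer 0 has one player $x_i$ for each relay $i$.
- Layer 1 has $m^7$ *repeaters* for each $i$. A repeater is a gate $\Gamma_{0,1}$ with input $x_i$.
- Layers 2 to 5 consist of $m^{14}$ copies of a *decoder*. Each copy reads one repeater of every relay, and each repeater serves $m^7$ copies.

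A decoder has an *output* $(b;c,c')$ for every $b\in\{0,1\}^I$ and every ordered pair $c\ne c'$. For each $i$, a chain of three gates turns the repeater's strategy into $c$ if it equals $b_i$, and into $c'$ if it equals $1-b_i$. The output is a gate $\Gamma_{c,c'}$ in layer 5 fed by these chains. It is thus meant to play $c$ when the relays play $b$, and $c'$ otherwise.

**Sponsors.** Each free player $y$ has three private neighbors $y^0,y^1,y^2$, with $y^c$ pinned to $c$. Put $J_y=\Lambda$ for a gate, and $J_y=3\xi_i\Lambda m^{21}$ for $y=x_i$. The sponsors receive the following ballast.

- Each $y^c$ has $mJ_y$ units of $c$-ballast, and $y^0$ also has $J_y$ units of 1-ballast.
- If $y$ is a gate $\Gamma_{c,c'}$ in layer $\ell$ with $k$ inputs, then $y^c$ has $kW_{\ell-1}$ units of mixed ballast and $y^{c'}$ has $(2k-\frac12)W_{\ell-1}$.
- If $y=x_i$, then $y^0$ and $y^1$ each have $\Lambda$ units of mixed ballast.

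**Collectors.** Each $x_i$ has $m^{14}$ further private neighbors pinned to 0, and $m^{14}$ pinned to 1. We call them its collectors. Define

$$\Phi_i=\big(\text{total bank of }x_i\text{, its repeaters, and its neighbors pinned to }0\big)-\big(\text{total bank of its neighbors pinned to }1\big).$$

It remains to join collectors to outputs. In the *steady configuration* for $b$, each $z_c$ and the players pinned to it play $c$, the relays play $b$, and all gates play as intended. Before the new edges are added, one round in this configuration changes $\Phi_i$ by $\alpha_i(b)+\rho\,\omega_i(b)$. Here $\alpha_i$ and $\omega_i$ are signed counts of ties and wins, so they are integers independent of $\rho$. They are $O(W_0)$, because the ballast incomes of $x_i^0$ and $x_i^1$ cancel.

Each of the following edges changes the increment of $\Phi_i$ in the steady configuration for $b$. It has no effect in the other steady configurations, or on any other $\Phi_j$.

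| Collector of $x_i$ pinned to | Output | Change |
|---|---|---|
| 0 | $(b;0,1)$ | $+1$ |
| 1 | $(b;1,2)$ | $-1$ |
| 0 | $(b;2,1)$ | $+\rho$ |
| 1 | $(b;0,2)$ | $-\rho$ |

For each $i$ and $b$, add $|\Lambda v_i'(b)-\alpha_i(b)|$ edges of the first or second kind, according to sign. Likewise add $|\Lambda v_i''(b)-\omega_i(b)|$ edges of the third or fourth kind. Then, for every $\rho$,

$$\text{one round in the steady configuration for }b\text{ changes }\Phi_i\text{ by exactly }\Lambda v_i(b).\tag{3}$$

Each batch has $O(m^{16})$ edges between two sets of $m^{14}$ players. We take them from $O(m^2)$ disjoint perfect matchings, so that every collector and output gains only $O(m^2)$ neighbors.

Finally, take a fixed number $K$ of cells, and join the hubs $z_0$ of consecutive cells by paths with two interior players. This is the graph $G$. It does not depend on $\rho$. Apart from the edges to hub leaves, it has $O(m^{38})$ edges.

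### E. Dynamics on the Graph

Call a trajectory *orderly* if both of the following hold.

- For every player $y$ and strategy $c$, the number of neighbors of $y$ starting with $c$ is within $\sqrt{m\deg y}$ of $(\deg y)/3$.
- At every time $t$, every player chooses a strategy whose $N_c$ is within $\sqrt{mt}$ of the largest.

By Hoeffding's inequality and the update rule, a trajectory fails to be orderly with probability at most

$$O(m^{39})\Big(6e^{-2m}+2\sum_{t\ge1}e^{-\sqrt{mt}/T_0}\Big)=o(1).\tag{4}$$

On an orderly trajectory, every player satisfies

$$B(y,1)=\tfrac{1+\rho}{3}\deg y+O\big(\sqrt{m\deg y}\big).\tag{5}$$

Call a cell *aligned* if its hubs start with $(c,c+1,c+2)$ for some $c$. Cells are aligned independently, each with probability $1/9$.

**Lemma 3.** *For large $m$, the following holds on every orderly trajectory. A cell that is not aligned freezes. In an aligned cell, rotate the strategy labels so that $z_c$ starts with $c$. Then $b_i(t)=\sigma(x_i,t)$ for $t\ge2$, with $b(0)=b(1)=0$, is a run of the relay system. The cell freezes if and only if this run is eventually constant.*

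*Proof.* All players other than hubs and their leaves together own $O(m^{38}t)=o(Zt)$ at time $t$. At the first update of a hub, its own strategy has weight $(2+\rho+o(1))Z/3$, and each other strategy has weight at most $(\rho+o(1))Z/3$. So the hub keeps its strategy, and all its neighbors adopt it.

By induction the hub then earns at least $Z$ per round and owns at least $Zt/2$. This outweighs all opposition in its own neighborhood and in those of its neighbors. Hence hubs never change, and pinned players copy their hubs at all times $t\ge1$.

Let $y$ be a free player. From round 2 on, each of its sponsors earns $(m+o(1))J_y$ per round, and $y^0$ earns a further $J_y\,\pi(\sigma(z_0),\sigma(z_1))$. The rest of $\mathcal N[y]$ earns $o(J_y)$ per round. There are three cases.

*Case 1: Two hubs agree.* Their strategy gains weight at least $2mJ_y$ per round at $y$. Any other strategy gains at most $(m+\rho+o(1))J_y$. The lead grows linearly and eventually exceeds $\sqrt{mt}$, so $y$ stops changing.

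*Case 2: The hubs play $(c,c-1,c-2)$.* Now $y^0$ beats its 1-ballast, and strategy $c$ gains $(\rho-o(1))J_y$ more per round than either other strategy. Again $y$ stops changing.

*Case 3: The cell is aligned.* The extra 1-ballast pays $y^0$ nothing after round 1. The common sponsor income $mJ_y$ cancels from every comparison. We treat the gates first and then the relays.

*Gates.* A player in layer $\ell$ has only $o(W_\ell)$ neighbors outside its ballast. Therefore

$$B(y,t)=(1+o(1))(1+\rho)W_\ell\,t\qquad(t\ge m^{13}).\tag{6}$$

Let $y$ be a gate $\Gamma_{c,c'}$ in layer $\ell$ with $k$ inputs, and let $c''$ be the third strategy. The members of $\mathcal N[y]$ other than inputs and sponsors have total degree $o(W_{\ell-1})$. Indeed, this total is $O(m^{14})$ for $\ell=1$, is $O(W_\ell)$ for $\ell=2,3,4$, and is $O(m^4)$ for $\ell=5$.

For $t\ge m^{13}$, the sponsors' first-round earnings $O(m^{17})$ and the tolerance $\sqrt{mt}$ are both $o(W_{\ell-1}t)$. Let $k_a$ be the number of inputs playing $a$ at time $t-1$. In units of $(1+\rho)W_{\ell-1}t$, up to a common term and $o(1)$,

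$$N_c=k+k_c,\qquad N_{c'}=2k-\tfrac12+k_{c'},\qquad N_{c''}=k_{c''}.$$

If $k_c=k$, then $c$ leads by $\frac12$. Otherwise $c'$ leads by at least $\frac12$. So from time $m^{13}$ on, every gate acts as intended.

*Relays.* By (5), $x_i^0$ earns more than $x_i^2$ in round 1. In every later round it earns at least $\Lambda$ more. All other support for strategy 2 at $x_i$ is $O(W_0t)$ for $t\ge2$. Hence $x_i$ plays only 0 or 1 from time 2 on.

The degrees of $x_i^0$ and $x_i^1$ differ by $J_{x_i}$, so (5) gives

$$\Phi_i(1)=\Lambda\xi_in+O(m^{20}).$$

Every later round changes $\Phi_i$ by $O(\Lambda)$. For $t\ge2$ we have $N_0-N_1=\Phi_i(t)+O(W_0t)$ at $x_i$. After reducing the constant $\lambda$ if necessary, it follows that $b(t)=0$ for $t\le\lambda n$, as the rules require.

For $t>\lambda n$, the repeaters of $x_i$ play $b_i(t-2)$ at time $t-1$. Since $m^7W_1=W_0=\Lambda/m$, equation (6) gives

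$$\frac{N_0-N_1}{\Lambda}=\frac{\Phi_i(t)}{\Lambda}-h_i(t),\qquad h_i(t)=(2+o(1))(1+\rho)\frac tm\big(b_i(t-1)+b_i(t-2)\big).$$

We prove (R0) and (R1) by induction on $t$. A round $u\ge m^{13}+6$ is played in a steady configuration whenever $b(u-1)=\dots=b(u-6)$. By Lemma 1(i) and the induction hypothesis, all but $O(m^{13}+m\log t)$ rounds up to $t$ are of this kind. From (3),

$$\big|\Phi_i(t)/\Lambda-X_i(t)\big|=O(m^{13}+m\log t)=o(\kappa(t)).$$

The tolerance $\sqrt{mt}/\Lambda$ is also $o(\kappa(t))$. Consequently

$$b_i(t)=0\ \text{ if }X_i(t)>h_i(t)+\kappa(t),\qquad b_i(t)=1\ \text{ if }X_i(t)<h_i(t)-\kappa(t).\tag{7}$$

If $b_i(t-1)=1$, then $3t/m\le h_i(t)\le(8R+o(1))t/m$, and (7) gives (R1). If $b_i(t-1)=b_i(t-2)=0$, then $h_i(t)=0$ and (7) is (R0).

In the remaining situation the bit changed to 0 at time $t-1$. Lemma 1(i) gives $b_i(t-3)=1$, so (7) at time $t-1$ gives $X_i(t-1)\ge(4-o(1))(1+\rho)t/m$. But $h_i(t)$ is only $(2+o(1))(1+\rho)t/m$. Thus $X_i(t)>h_i(t)+\kappa(t)$ and $b_i(t)=0$, in agreement with (R0).

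So the bits form a run. If they are eventually constant, the gates are constant five rounds later and the cell freezes. Otherwise it does not. ∎

### F. Asymptotic Behavior

*Proof of (a).* Given a program listing $O$, build a counter machine that works in stages $j=1,2,\dots$. In stage $j$ it counts the number $u$ of ones among $j$ consecutive input bits. It then ignores its input and runs the listing program for $j$ steps. It halts if

$$\big[R(u-10)/j,\ R(u+10)/j\big]$$

lies inside an interval listed so far. On any balanced input this closed interval contains $\rho$ and has length $20R/j$. So the machine halts exactly when $\rho\in O$.

Apply Lemma 2 to this machine, and build $G$ from the resulting relay system. Choose $K$ with $(8/9)^K\le\eta/2$. Then choose $m$ so large that Lemmas 1–3 apply and (4) is at most $\eta/2$. These choices are computable.

If $\rho\in O$, every cell freezes on every orderly trajectory, so $p_G\ge1-\eta$. If $\rho\notin O$, an orderly trajectory can freeze only if no cell is aligned, so $p_G\le\eta$. ∎

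## IV. Example Phase Diagrams

We take $\eta=0.01$, any $R\ge3$, and $T=100$, the temperature used in the simulations of [1]. Let $H\subseteq\{1,2,\dots\}$ be the set of indices of halting programs. It can be listed by an algorithm but not decided by one.

### A. Reversed and Fractal Criteria

The choice $O=(2,R)$ reverses the criterion for the cycle. Within the range $1<\rho<R$, the graph freezes with high probability when $\epsilon>2\delta$, and with high probability keeps changing forever when $\epsilon\le2\delta$. The complement of a middle-thirds Cantor set in $[\frac54,\frac74]$ is also effectively open. A finite population can therefore have uncountably many transition points.

### B. Undecidable Criteria

Let

$$O=\bigcup_{k\in H}\Big(1+\frac1{2k+1},\ 1+\frac1{2k-1}\Big).$$

On the resulting graph, take $\delta=1$ and $\epsilon=1/k$, so that $\rho=1+1/(2k)$. Then $p_G\ge0.99$ if $k\in H$, and $p_G\le0.01$ otherwise. No algorithm distinguishes these outcomes, although the graph is fixed and all these matrices satisfy $\epsilon<2\delta$.

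No computable function of $k$ bounds the median freezing time for $k\in H$. By (1), $\Pr[\tau\le t]$ is computable at rational parameters, so such a bound would decide $H$.

One can instead fix the matrix and vary the graph. Given a program, list the interval $(1,R)$ if and when the program halts. Since $R$ is arbitrary, part (a) shows that distinguishing $p_G\ge0.99$ from $p_G\le0.01$, given $G$, is undecidable for each matrix with $\rho>1$. This includes standard RPS.

### C. Phases That Sampling Cannot Locate

Let $\rho_c=1+\sum_{k\in H}4^{-k}$. The interval $(1,\rho_c)$ is effectively open. Its graph has a single threshold in $(1,R)$, but that threshold is a noncomputable number.

Alternatively, cover the $k$th rational in $(1,R)$ by a rational open subinterval of length at most $2^{-k}/100$. The resulting graph freezes with probability at least 0.99 for every rational pair $(\delta,\epsilon)$ in range. Yet its freezing phase has Lebesgue measure at most 0.01.

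## V. Conclusion

The boundary calculation of [1] extends to every finite graph as a test of which configurations can freeze. It does not extend to an algorithm for deciding whether freezing is likely. At rational temperature, membership in a sharp freezing phase can always be confirmed by a finite computation, and over a bounded range of $\rho$ this is the only restriction on the phase.

Our graphs have very large and unequal degrees, and the proof uses this both to suppress noise and to direct signals. It gives no information about the square lattice or other regular lattices. It remains open whether undecidable phases occur on graphs of small degree, and how few players are needed to produce one.

## References

[1] C. Olson, A. Belmonte and C. Griffin, Community formation in wealth-mediated thermodynamic strategy evolution, *Chaos* **32**, 103103 (2022); arXiv:2206.13160.

[2] M. A. Nowak and R. M. May, Evolutionary games and spatial chaos, *Nature* **359**, 826 (1992).

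[3] P. Grim, The undecidability of the spatialized prisoner's dilemma, *Theory and Decision* **42**, 53 (1997).

[4] K. Chatterjee, R. Ibsen-Jensen, I. Jecker and J. Svoboda, Complexity of spatial games, *FSTTCS 2022*, LIPIcs **250**, 11:1–11:14.

[5] G. P. Andrade, R. Frongillo and G. Piliouras, No-regret learning in games is Turing complete, arXiv:2202.11871.

[6] D. Hirota, When basin probabilities become noncomputable in replicator dynamics, arXiv:2612.02944.

[7] J. Bausch, T. S. Cubitt and J. D. Watson, Uncomputability of phase diagrams, *Nature Communications* **12**, 452 (2021).

[8] J. Purcell, Z. Li and T. Cubitt, Chaitin phase transitions, arXiv preprint (2024).

[9] M. L. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967).

[10] T. A. Henzinger, P. W. Kopke, A. Puri and P. Varaiya, What's decidable about hybrid automata?, *Journal of Computer and System Sciences* **57**, 94 (1998).

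[11] I. Daubechies and R. DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, *Annals of Mathematics* **158**, 679 (2003).
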